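\documentclass[leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\si}{\sigma}
\newcommand{\id}{\mathrm{id}}
\newcommand{\scor}{s_{\mathrm{cor}}}
\newcommand{\sera}{s_{\mathrm{era}}}
\newcommand{\spost}{s_{\mathrm{post}}}

\begin{document}

\title{Normalized Chernoff Bounds for Codes and Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every binary linear code, on any memoryless channel, has a randomized decoder
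whose error is distributed exactly according to the normalized Chernoff weights;
so does every additive code under symmetric noise. Unlike the union bound, the
resulting bounds remain informative for degenerate codes. In particular, a
stabilizer code which withstands independent erasures at rate $\epsilon$ also
withstands any known independent single-qubit noise within diamond distance
$\epsilon^2/32$ of the identity, given a noiseless and computationally
unrestricted recovery. Furthermore, the averaged correlations of any Ising spin
glass on the Nishimori line dominate those of an explicit ferromagnet.
\end{abstract}

\maketitle

\section{Introduction}
Write $B(p,m)$ for the number of heads among $m$ tosses of a coin with bias
$p\in(0,1/2)$, and put $\si=\sqrt{p(1-p)}$. Suppose each bit of a word from a
linear code $C\subseteq\F_2^n$ is flipped independently with probability $p$. A
competitor differing from this word in $m$ places then looks at least as good as
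the truth with probability $\P[B(p,m)\geq m/2]$. This is the central tail
studied by Telgarsky \cite{tel}, and its Chernoff bound is $(2\si)^m$.

Often the word is only needed modulo a subcode $D$ of harmless errors. Summing
over the harmful competitors gives the classical estimate
\begin{equation}
\label{eq:union}
\P[\text{wrong coset}]\leq Z(C)-Z(D),
\qquad\text{where } Z(A)=\sum_{c\in A}(2\si)^{|c|}.
\end{equation}
Here a harmful word is counted again for every harmless word which can be added
to it. When $D$ has many light words (the code is \emph{degenerate}), this is
fatal: for the toric code, the right side diverges at every $p>0$. One would like
to divide it by $Z(C)$. That turns out to be legitimate, because of the
following identity, proved in Section~\ref{sec:roots}.

\begin{thm}
\label{thm:main}
For every linear code $C\subseteq\F_2^n$ and every $p\in(0,1/2)$, there is a
randomized decoder whose output $\hat X$ satisfies, whichever $x\in C$ was sent,
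\begin{equation}
\label{eq:main}
\P[\hat X=x+c]=\frac{(2\si)^{|c|}}{Z(C)}\qquad\text{for all }c\in C.
\end{equation}
In particular, for every subcode $D$, it finds the coset $x+D$ with probability
$Z(D)/Z(C)$.
\end{thm}

The right side of \eqref{eq:main} is the Gibbs measure of a ferromagnet without
disorder. Correlation inequalities and percolation therefore apply to the
decoding error, and the rest of the paper makes use of this.
Section~\ref{sec:closed} (``Weight Enumerator Bounds'') treats syndrome decoding.
Section~\ref{sec:chern} recovers the bound $(2\si)^{n+1}/2$ of \cite{tel}, and
shows that the weight $2\si$ cannot be lowered.

Section~\ref{sec:erasure} (``Bounding with Erasures'') compares errors with
erasures. An erasure is an error whose location is known, so a code which
withstands errors also withstands erasures. The principal application is a
converse, with no assumption on distance, rate, or the weights of the checks.

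\begin{thm}
\label{thm:quantum}
Let $\mathcal V$ be the encoding map of a stabilizer code on $n$ qubits. Suppose
that a random set, containing each qubit independently with probability
$\epsilon$, supports a nontrivial logical operator with probability at most
$\eta$. Then for any single-qubit channels $\mathcal N_1,\dots,\mathcal N_n$ with
$\|\mathcal N_i-\id\|_\diamond\leq\epsilon^2/32$, there is a recovery channel
$\mathcal R$, depending on them, with
\[
\|\mathcal R\circ(\mathcal N_1\otimes\dots\otimes\mathcal N_n)\circ\mathcal V
-\id\|_\diamond\leq2\eta.
\]
\end{thm}

Thus, under optimal decoding, a family of stabilizer codes has a positive
depolarizing threshold if and only if it has a positive erasure threshold. The
same section shows that the optimal bit-flip threshold of the toric code is at
least $4.49\%$. Earlier comparisons between errors and erasures require the whole
codeword to be recoverable, and so say nothing about such codes; they are
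discussed in Section~\ref{sec:prior}.

Section~\ref{sec:ferro} (``Bounding with Ferromagnets'') turns to spin glasses on
the Nishimori line, and Section~\ref{sec:summary} collects numerical values.
Finally, Section~\ref{sec:circle} carries the method to spins on the circle.

\section{Decoding via Square Roots}
\label{sec:roots}
The quantum applications need larger alphabets. Let $G_1,\dots,G_n$ be finite
abelian groups, and call any subgroup $C$ of $G=\prod_iG_i$ a code. Coordinate $i$
is sent through a channel with output densities $W_i(y|x)$, $x\in G_i$,
independently of the others. The channels must have one property: the geometric
mean of two output laws can be simulated from the first of them, knowing only the
difference of the inputs.

\begin{defn}
A channel $W$ on a finite abelian group is \emph{admissible} if for every group
element $c$ there are a number $z(c)\geq0$ and a Markov kernel $R_c$ on the
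outputs such that, for every input $x$,
\begin{equation}
\label{eq:adm}
\sqrt{W(y|x)W(y|x+c)}\,dy=z(c)\int W(u|x)R_c(u,dy)\,du.
\end{equation}
\end{defn}

Integrating over $y$ shows that $z(c)$ is the Bhattacharyya coefficient of the
inputs $x$ and $x+c$. For $c=0$, the identity kernel and $z(0)=1$ always work.

\emph{Symmetric noise of strength} $\lambda\in[0,1]$ adds a uniformly random group
element with probability $\lambda$, and otherwise adds zero. Bit flips are the case
of $\F_2$ with $\lambda=2p$, and depolarizing noise is the case of $\F_2^2$.

\begin{lem}
\label{lem:adm}
Every channel with input group $\F_2$ is admissible. So is symmetric noise of
strength $\lambda$ on a group of order $q\geq2$; there, for all $c\neq0$,
\begin{equation}
\label{eq:z}
z(c)=z=2\sqrt{ab}+(q-2)b,
\qquad\text{where } b=\lambda/q,\quad a=1-(q-1)b.
\end{equation}
\end{lem}
\begin{proof}
On $\F_2$ with $c=1$, the left side of \eqref{eq:adm} does not depend on $x$. Let
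$R_1$ discard its input and draw from this measure, normalized. (If the measure
is zero, any kernel will do.)

For symmetric noise, the case $\lambda=0$ is trivial, so take $\lambda>0$. When
$c\neq0$,
\begin{equation}
\label{eq:geo}
\sqrt{W(y|x)W(y|x+c)}=b+(\sqrt{ab}-b)\big(\mathbf 1[y=x]+\mathbf 1[y=x+c]\big),
\end{equation}
which has total mass $z$. Set $\kappa=\sqrt b/\big(z(\sqrt a+\sqrt b)\big)$. Since
$a\geq b$,
\[
1/\kappa=2a+q\sqrt{ab}+(q-2)b\geq2a+2(q-1)b=2.
\]
Hence $R_c$ may keep its input with probability $\kappa$, add $c$ to it with
probability $\kappa$, and otherwise output a uniform element. The right side of
\eqref{eq:adm} is then a constant, plus $z\kappa(a-b)=\sqrt{ab}-b$ at each of $x$
and $x+c$. It also has total mass $z$, so it equals \eqref{eq:geo}.
\end{proof}

Fix admissible channels, with data $z_i$ and $R_{i,c}$. For $c,x\in G$ and
$A\subseteq G$, write
\begin{align*}
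z^c&=\prod_iz_i(c_i), & Z(A)&=\sum_{c\in A}z^c,\\
\phi_x(y)&=\prod_i\sqrt{W_i(y_i|x_i)}, & \Phi_A(y)&=\sum_{x\in A}\phi_x(y),
\end{align*}
so that $\int\phi_x\phi_{x+c}=z^c$. For bit flips $z=2\si$, in agreement with
\eqref{eq:union}.

A decoder which samples $x$ with probability $\phi_x/\Phi_C$ is hard to analyze,
because of the random denominator. The remedy is to damage the observation first,
in a way which multiplies its density by that very denominator.

\begin{defn}
To \emph{scramble} an observation $Y$ along a code $C$, draw $c\in C$ with
probability $z^c/Z(C)$, independently of everything else. Then draw each $Y_i'$
independently from $R_{i,c_i}(Y_i,\cdot)$.
\end{defn}

For bit flips, scrambling overwrites the support of $c$ with fair coin tosses.

\begin{lem}
\label{lem:scramble}
If $x\in G$ is sent and the output is scrambled along $C$, then $Y'$ has density
$\phi_x\Phi_{x+C}/Z(C)$.
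\end{lem}
\begin{proof}
Given $c$ with $z^c>0$, the density of $Y'$ is $\phi_x\phi_{x+c}/z^c$, by
\eqref{eq:adm} in each coordinate. If $z^c=0$, then $\phi_x\phi_{x+c}$ vanishes
almost everywhere. Averaging with weights $z^c/Z(C)$ gives
$\sum_{c\in C}\phi_x\phi_{x+c}/Z(C)$.
\end{proof}

\begin{thm}
\label{thm:general}
Let $C$ be a code, and let the channels be admissible. Scramble the output along
$C$, and then choose $\hat X=v\in C$ with probability $\phi_v(Y')/\Phi_C(Y')$.
Whichever $x\in C$ was sent,
\[
\P[\hat X=x+c]=z^c/Z(C)\qquad\text{for all }c\in C.
\]
If the word sent is a uniform $X\in C$, then $X$ and $\hat X$ are conditionally
independent and identically distributed given $Y'$.
\end{thm}
\begin{proof}
Here $x+C=C$. By Lemma~\ref{lem:scramble}, $\Phi_C(Y')>0$ almost surely, and
\[
\P[\hat X=x+c]
=\int_{\Phi_C>0}\frac{\phi_x\Phi_C}{Z(C)}\cdot\frac{\phi_{x+c}}{\Phi_C}
=\frac1{Z(C)}\int\phi_x\phi_{x+c}=\frac{z^c}{Z(C)}.
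\]
For uniform $X$, the same lemma and Bayes' rule give
$\P[X=v\mid Y']=\phi_v(Y')/\Phi_C(Y')$. This is the law from which $\hat X$ is
drawn, with fresh randomness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:adm}, bit flips are admissible with $z=2\si$, so
Theorem~\ref{thm:general} applies.
\end{proof}

\begin{rem}
The decoder serves to bound the optimal one, and no claim is made about its
running time. Expanding the square of a sum and regrouping the terms is how
\cite{tel} reaches the Chernoff bound. Regrouping two spin configurations by their
difference goes back at least to Ginibre \cite{gin}. The step added here is to
read the regrouped square $\Phi_C^2$ as the output law after extra noise, which
the receiver can generate unaided.
\end{rem}

\section{Weight Enumerator Bounds}
\label{sec:closed}
A \emph{decoding problem} is a pair of homomorphisms $H,L$ defined on $G$. An error
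$E\in G$ occurs, the syndrome $HE$ is observed, and $LE$ must be guessed. Put
\[
C=\ker H,\qquad D=\ker H\cap\ker L.
\]
For a stabilizer code, $G_i=\F_2^2$ is the Pauli group modulo phases, $H$ is the
syndrome map, and $L$ is the quotient by the stabilizer group. Then $C$ is the
normalizer, $D$ is the stabilizer, and $Z(D),Z(C)$ are values of the two
Shor--Laflamme enumerators \cite{sl}. For a subsystem code, $L$ is the quotient by
the gauge group. For a Clifford circuit, $G_i$ is the group of Pauli faults at
location $i$, while $H$ and $L$ record detector outcomes and logical effects.

\begin{defn}
Let the coordinates of $E$ be independent symmetric noise, of strengths
$\lambda=(\lambda_i)$. Define
\[
\scor(\lambda)=\max_{\psi}\P[\psi(HE)=LE],
\qquad
\spost(\lambda)=\P[LE=0\mid HE=0].
\]
These are the success probabilities of optimal correction, and of post-selection
on a trivial syndrome. A scalar $\lambda$ means that all strengths are equal. With
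$q=|G_i|$ and $z$ as in \eqref{eq:z}, define coordinatewise
\[
\hat\lambda=\frac{qz}{1+(q-1)z}.
\]
\end{defn}

\begin{rem}
\label{rem:hat}
Using $a+(q-1)b=1$, one finds $1-z=(\sqrt a-\sqrt b)^2$ and
$1+(q-1)z=(\sqrt a+(q-1)\sqrt b)^2$. Therefore
\[
1-\hat\lambda=(1-\mu)^2,
\qquad\text{where }\mu=\frac{q\sqrt b}{\sqrt a+(q-1)\sqrt b}\leq q\sqrt b.
\]
So $\lambda\mapsto\hat\lambda$ is an increasing bijection of $[0,1]$, and
$\hat\lambda\leq2\sqrt{q\lambda}$. For bit flips, $\hat\lambda=4\si/(1+2\si)$.
\end{rem}

\begin{thm}
\label{thm:ratio}
For every decoding problem and all strengths $\lambda$,
\begin{equation}
\label{eq:ratio}
\scor(\lambda)\geq\frac{Z(D)}{Z(C)}=\spost(\hat\lambda).
\end{equation}
\end{thm}
In words, correction is at least as reliable as post-selection would be at a
noise level of order $\sqrt\lambda$.
\begin{proof}
Given the syndrome, draw $Y$ uniformly from the coset $E+C$. Then $X=Y-E$ is
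uniform on $C$ and independent of $E$, so $Y$ is the output of symmetric noise on
the input $X$. Obtain $\hat X$ from Theorem~\ref{thm:general}, and guess
$L(Y-\hat X)$. The guess is right exactly when $\hat X-X\in D$, which has
probability $Z(D)/Z(C)$. Some deterministic rule does at least as well.

Next, at strength $\hat\lambda_i$, each nonzero element of $G_i$ is $z_i$ times as
likely as zero. Thus $\P[E=e]$ is proportional to $z^e$, and conditioning on
$E\in C$ gives the equality.
\end{proof}

When a single bit is wanted, the last step of the decoder can be improved.

\begin{thm}
\label{thm:bit}
Let $D$ have index two in a code $C$, and send a uniform word of $C$ through
admissible channels. Its coset can be identified with error probability at most
\[
\frac{Z(C\setminus D)}{2Z(D)}.
\]
\end{thm}
\begin{proof}
Scramble along $D$. Averaging Lemma~\ref{lem:scramble} over $x$ in a coset $A$ of
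$D$ shows that, given this coset, $Y'$ has density $\Phi_A^2/(|D|Z(D))$. The
likelihood ratio test on $Y'$ therefore errs with probability
\[
\frac{\int\min\{\Phi_D^2,\Phi_{C\setminus D}^2\}}{2|D|Z(D)}
\leq\frac{\int\Phi_D\Phi_{C\setminus D}}{2|D|Z(D)}
=\frac{Z(C\setminus D)}{2Z(D)}.\qedhere
\]
\end{proof}

\section{Relationship to Central Binomial Tails}
\label{sec:chern}
Let $n$ be odd, let $C$ be the repetition code of length $n+1$, and let $D=\{0\}$.
The majority of the first $n$ bits agrees with the strict majority of all $n+1$
whenever there is one, so it is an optimal decoder. Theorem~\ref{thm:bit} thus
reads
\begin{equation}
\label{eq:tel}
\P[B(p,n)\geq n/2]\leq(2\si)^{n+1}/2,
\end{equation}
which is Telgarsky's refinement of the Chernoff bound.

The same tail shows that \eqref{eq:ratio} can locate a threshold exactly. Fix
$\zeta\in(0,1)$, and for odd $m$ take $r=\lceil\zeta^{-m}\rceil$ blocks of $m$ bits.
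Let $H$ list the differences of bits within each block, and let $L$ add the first
bits of all blocks. This is the bit-flip half of a Shor code; call it the
\emph{block problem}.

\begin{prop}
\label{prop:sharp}
In the block problem, as $m\to\infty$, both $\scor(2p)$ and $Z(D)/Z(C)$ tend to $1$
if $2\si<\zeta$, and to $1/2$ if $2\si>\zeta$.
\end{prop}
\begin{proof}
Set $t=\P[B(p,m)\geq m/2]$. The syndrome determines the error in each block up to
complementation, and the conditional bias of the first bit of a block has mean
absolute value $1-2t$. Blocks are independent, and biases multiply under addition
in $\F_2$. Also, $C$ consists of the unions of blocks, and $D$ of the unions of an
even number of blocks. Hence
\[
\scor(2p)=\frac12+\frac12(1-2t)^r,
\qquad
\frac{Z(D)}{Z(C)}=\frac12+\frac12\left(\frac{1-(2\si)^m}{1+(2\si)^m}\right)^r.
\]
The first term of the tail gives $t\geq(2\si)^{m+1}/(2m+2)$. With \eqref{eq:tel},
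this shows $t^{1/m}\to2\si$, and both limits follow.
\end{proof}

Consequently Theorem~\ref{thm:main} becomes false if $2\si$ is replaced by any
smaller number: choose $\zeta$ between the two.

\section{Bounding with Erasures}
\label{sec:erasure}
Let $S$ contain each coordinate $i$ independently with probability $\epsilon_i$.
Write $G_S$ for the words supported in $S$, and $C_S=C\cap G_S$. If $E$ is uniform
on $G_S$, then $E$ is symmetric noise of strength $\epsilon$. In the erasure model
the decoder is also told $S$; let $\sera(\epsilon)$ be its optimal success
probability. Set
\[
f(S)=\frac1{|L(C_S)|},\qquad g(S)=\frac1{|H(G_S)|}.
\]
Both are decreasing functions of $S$.

\begin{lem}
\label{lem:fg}
$\sera(\epsilon)=\E f$ and $\spost(\epsilon)=\E[fg]/\E g$.
\end{lem}
\begin{proof}
Given $S$ and $HE$, the error is uniform on a coset of $C_S$, so $LE$ is uniform on
a coset of $L(C_S)$. This gives the first formula, and also
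$\P[LE=0\mid HE=0,S]=f(S)$. Since $\P[HE=0\mid S]=g(S)$, the second follows.
\end{proof}

\begin{thm}
\label{thm:chain}
For every decoding problem and all strengths $\lambda$,
\begin{equation}
\label{eq:chain}
\scor(\lambda)\geq\spost(\hat\lambda)\geq\sera(\hat\lambda)\geq\scor(\hat\lambda).
\end{equation}
In particular, if every $G_i$ has order at most $q$, then for $\epsilon\in[0,1]$,
\begin{equation}
\label{eq:square}
\scor(\lambda)\geq\sera(\epsilon)\qquad\text{whenever }\lambda\leq\epsilon^2/(4q).
\end{equation}
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{thm:ratio}. Harris's inequality \cite{har}
states that decreasing functions of independent variables satisfy
$\E[fg]\geq\E f\,\E g$; with Lemma~\ref{lem:fg}, this gives the second. (This step
is the usual comparison of a random-cluster measure with percolation \cite{for}.)
The third holds since the erasure decoder may ignore $S$. For \eqref{eq:square},
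Remark~\ref{rem:hat} gives $\hat\lambda\leq\epsilon$ in every coordinate, and
$\sera=\E f$ decreases as erasure probabilities grow.
\end{proof}

For a sequence of decoding problems, let $t_{\mathrm{cor}}$ be the largest
$t\in[0,1]$ such that $\scor(\lambda)\to1$ for all $\lambda<t$. Define
$t_{\mathrm{era}}$ and $t_{\mathrm{post}}$ likewise.

\begin{cor}
\label{cor:thresholds}
When all groups have order $q$,
\[
t_{\mathrm{cor}}\leq t_{\mathrm{era}}\leq t_{\mathrm{post}}
\leq\hat t_{\mathrm{cor}}\leq2\sqrt{q\,t_{\mathrm{cor}}}.
\]
So the three thresholds are positive together. When $q=2$, the probability of
correcting bit flips tends to $1$ whenever
\begin{equation}
\label{eq:binary}
2\si<\frac{t_{\mathrm{era}}}{2-t_{\mathrm{era}}}.
\end{equation}
\end{cor}
\begin{proof}
Combine \eqref{eq:chain} with Remark~\ref{rem:hat}. Condition \eqref{eq:binary} is
a rearrangement of $4\si/(1+2\si)<t_{\mathrm{era}}$.
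\end{proof}

Theorem~\ref{thm:quantum} allows noise which is not a mixture of Pauli operators.
The receiver can again help itself by adding noise. Let $\mathcal D_\lambda$ be the
depolarizing channel $\rho\mapsto(1-\lambda)\rho+\lambda\operatorname{tr}(\rho)I/2$.
The following routine fact is proved in Appendix~\ref{sec:pf_depol}.

\begin{lem}
\label{lem:depol}
If a single-qubit channel has $\|\mathcal N-\id\|_\diamond\leq\delta<1$, then
$\mathcal M\circ\mathcal N=\mathcal D_\lambda$ for some channel $\mathcal M$, where
$\lambda=2\delta/(1+\delta)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Apply Lemma~\ref{lem:depol} to each qubit with $\delta=\epsilon^2/32$. The total
noise is now a random Pauli operator $E$, which is symmetric noise on $\F_2^2$ of
strength $\lambda\leq\epsilon^2/16$. Since $f(S)=1$ unless $S$ supports a nontrivial
logical operator, \eqref{eq:square} gives
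$\scor(\lambda)\geq\sera(\epsilon)\geq1-\eta$. Measure the syndrome, apply a Pauli
operator from the most likely class modulo the stabilizer, and undo the encoding.
The result is a mixture of channels in which the identity has weight at least
$1-\eta$, so it lies within $2\eta$ of the identity.
\end{proof}

For a particular code, it can pay to stop at the first inequality of
\eqref{eq:chain}. Consider bit flips on the toric code. The coordinates are the edges
of the $\ell\times\ell$ square torus, $H$ gives the parity of the degree at each
vertex, and $L$ is the quotient by the span of the faces.

\begin{cor}
\label{cor:toric}
For the toric code with perfect syndromes, $1-\scor(2p)$ is exponentially small in
$\ell$ whenever $2\si<\sqrt2-1$; that is, whenever
\[
p<\tfrac12\Big(1-\sqrt{2\sqrt2-2}\Big)=0.0449\ldots.
\]
\end{cor}
\begin{proof}
Put $\epsilon=4\si/(1+2\si)$, so that $\epsilon<2-\sqrt2$. Here
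$g(S)=2^{k(S)-\ell^2}$, where $k(S)$ counts connected components, including isolated
vertices. Reweighting the law of $S$ by $g$ thus gives the random-cluster measure
$\pi$ with edge parameter $\epsilon$ and cluster weight $2$. By
Theorem~\ref{thm:ratio} and Lemma~\ref{lem:fg},
\[
1-\scor(2p)\leq\pi[f(S)<1].
\]
If $f(S)<1$, then $S$ contains a cycle which is not a sum of faces. Some vertex is
then joined in $S$ to the boundary of the box of radius $R=\lfloor\ell/2\rfloor-1$
around it. Inside that box, $\pi$ is dominated by the wired measure. The critical
edge parameter on $\Z^2$ is $2-\sqrt2$ (Onsager; see \cite{bdc}). Below it, the wired
probability of joining the center to the boundary is at most $e^{-\gamma R}$ for
some $\gamma(\epsilon)>0$ \cite{drt}. Hence $\pi[f(S)<1]\leq\ell^2e^{-\gamma R}$.
\end{proof}

\section{Relationship to Earlier Threshold Bounds}
\label{sec: prior-title}\label{sec:prior}
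For binary codes with $D=\{0\}$, more is known than \eqref{eq:binary}.
H\k{a}z{\l}a, Samorodnitsky, and Sberlo \cite{hss} showed that linear codes whose
erasure failure probability vanishes fast enough at rate $\epsilon$ correct bit
flips when $2\si<2^\epsilon-1$. Recently \cite{sharp} obtained the sharp inequality
$\scor(2p)\geq\sera(2\si)$ in this case. Both results concern recovery of the entire
error. If $D$ contains a growing number of disjoint words of bounded weight, as in a
topological code, then that recovery fails at every positive noise rate, for errors
and erasures alike.

For degenerate codes, the established method is to count connected or irreducible
logical operators. Dennis, Kitaev, Landahl, and Preskill \cite{dklp} count
self-avoiding walks, and obtain about $3.7\%$ in the setting of
Corollary~\ref{cor:toric}; the numerical value of the threshold is about $10.9\%$.
Dumer, Kovalev, and Pryadko \cite{dkp} treat codes with bounded check weight and
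sufficiently large distance. Those arguments cover minimum-weight decoding, which
the present one does not, but they need the sparse structure.

Post-selection thresholds were related to spin models without disorder in
\cite{ewb}, and an approximate relation between bit-flip and erasure thresholds is
tested numerically in \cite{aeb}. I know of no earlier bound on the error threshold
in terms of the erasure or post-selection threshold which holds from below for
arbitrary degenerate codes.

The square in \eqref{eq:square} is necessary. In the block problem
$\sera(\epsilon)=\frac12+\frac12(1-\epsilon^m)^r$, so $t_{\mathrm{era}}=\zeta$. By
Proposition~\ref{prop:sharp}, the right side of \eqref{eq:binary} cannot be raised
above $t_{\mathrm{era}}$. It is therefore optimal to within a factor
$2-t_{\mathrm{era}}$. I have not been able to remove this factor.

\begin{conj}
When every $G_i$ is $\F_2$, $\scor(2p)\geq\sera(2\si)$ for all $H$ and $L$.
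\end{conj}

\section{Bounding with Ferromagnets}
\label{sec:ferro}
Let $V$ be a finite set, and fix subsets $F_1,\dots,F_n\subseteq V$. For
$\tau\in\{\pm1\}^V$ write $\tau_A=\prod_{v\in A}\tau_v$, and let
$\langle\cdot\rangle_J$ be the average under weights
$\exp(\sum_iJ_i\tau_{F_i})$. This allows any graph, interactions of any range and
order, and, through singletons, fields and plus boundary conditions.

Independent real couplings $J_i$ with laws $P_i$ lie on the \emph{Nishimori line}
\cite{nis} if each measure $e^{-y}P_i(dy)$ is symmetric about zero.

\begin{thm}
\label{thm:ferro}
Let $J$ lie on the Nishimori line, and set $K_i=-\frac12\ln\E e^{-J_i}\geq0$. Then
for every $A\subseteq V$,
\[
\E\langle\tau_A\rangle_J\geq\langle\tau_A\rangle_K.
\]
\end{thm}
If $J_i=\pm\beta$, negative with probability $p=1/(1+e^{2\beta})$, then
$K_i=\frac12\ln\cosh\beta$, or equivalently $e^{-2K_i}=2\si$. If $J_i$ is normal with
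mean and variance $s_i$, then $K_i=s_i/4$.
\begin{proof}
Let $T$ be uniform on $\{\pm1\}^V$ and independent of $J$, and observe
$Y_i=T_{F_i}J_i$. Relative to the symmetric measure $e^{-y}P_i(dy)$, this channel has
densities $e^{\pm y}$. So its Bhattacharyya coefficient is
$\E e^{-J_i}=e^{-2K_i}$, and the posterior of $T$ is the Gibbs measure with
couplings $Y$.

Apply Theorem~\ref{thm:general}, written multiplicatively, to the code of words
$((\tau_v)_v,(\tau_{F_i})_i)$. The coordinates $\tau_v$ go through channels with
constant output, which have $z=1$. The weight of the word indexed by $\tau$ is
$\exp(\sum_iK_i(\tau_{F_i}-1))$, so the error $T\hat T$ has the Gibbs law with
couplings $K$. By the second part of that theorem, and by Jensen's inequality along
the Markov chain $T\to Y\to Y'$,
\[
\langle\tau_A\rangle_K=\E[T_A\hat T_A]=\E\big[\E(T_A|Y')^2\big]
\leq\E\big[\E(T_A|Y)^2\big]=\E\big[T_A\langle\tau_A\rangle_Y\big].
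\]
The substitution $\tau\mapsto T\tau$ gives
$T_A\langle\tau_A\rangle_Y=\langle\tau_A\rangle_J$.
\end{proof}

Every lower bound on ferromagnetic correlations now passes to the spin glass. For
instance, the averaged magnetization with plus boundary conditions is bounded away
from zero, uniformly in the volume, in each of these cases.
\begin{itemize}
\item The $\pm\beta$ model on $\Z^2$ with $2\si<\sqrt2-1$, since the ferromagnet is
ordered when $e^{-2K}<\sqrt2-1$.
\item The $\pm\beta$ model on $\Z^3$ with $p\leq0.101$, since the infrared bound
\cite{fss} orders the ferromagnet when $K>0.2528$.
\item The normal model on $\Z$ with $s_{uv}=s/|u-v|^2$ and $s$ large, since the
inverse-square ferromagnet is ordered at low temperature \cite{fs82}.
\end{itemize}

Comparisons in the other direction are known. They include the
information-percolation bounds \cite{ab,pw}, and the classical inequality
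$|\langle\tau_A\rangle_J|\leq\langle\tau_A\rangle_{|J|}$ \cite{gin}. With the latter,
the $\pm\beta$ model on any hypergraph satisfies
\[
\langle\tau_A\rangle_{\frac12\ln\cosh\beta}\leq\E\langle\tau_A\rangle_J
\leq\langle\tau_A\rangle_\beta.
\]
So it is ordered somewhere on its Nishimori line exactly when the ferromagnet is
ordered at some temperature. For pair interactions, this qualitative conclusion can
also be reached by Peierls' argument with the cutset count of \cite{est}.

\section{Summary of Thresholds}
\label{sec:summary}
Table~\ref{tab:summary} lists error probabilities which are tolerated, in the sense of
vanishing failure probability under optimal decoding or, in the last row, of
positive magnetization. The first two rows use nothing about the code except its
erasure threshold. The toric code also falls under the first row; the gain in the
third comes from knowing the critical point of the associated ferromagnet.

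\begin{table}[h]
\begin{tabular}{llll}
\hline
System & Noise & Tolerated & Source\\
\hline
Binary problems, $t_{\mathrm{era}}=1/2$ & bit flips & $0.0285$ &
Corollary~\ref{cor:thresholds}\\
Stabilizer codes, $t_{\mathrm{era}}=1/2$ & depolarizing & $0.0257$ &
Corollary~\ref{cor:thresholds}\\
Toric code & bit flips & $0.0449$ & Corollary~\ref{cor:toric}\\
Nishimori line on $\Z^3$ & negative bonds & $0.101$ & Theorem~\ref{thm:ferro}\\
\hline
\end{tabular}
\medskip
\caption{Values are rounded down. For depolarizing noise, the entry is the
probability $3\lambda/4$ of a nontrivial Pauli error.}
\label{tab:summary}
\end{table}

\section{Continuous Spins via Square Roots}
\label{sec:circle}
The argument of Section~\ref{sec:roots} never used that $\phi_x^2$ is exactly the
channel density. This freedom allows spins on the circle.

Let $\gamma_t$ be the centered normal density of variance $t$, and let
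$w_t(y)=\sum_{j\in\Z}\gamma_t(y+2\pi j)$. On a finite graph with oriented edges, put
$\nabla_e\theta=\theta_u-\theta_v$ for $e=(u,v)$ and
$\theta\in(\R/2\pi\Z)^V$. The Villain model with phases $\omega$ has weights
$\prod_ew_t(\omega_e-\nabla_e\theta)$; denote its averages by
$\langle\cdot\rangle_{t,\omega}$. It is on the Nishimori line when the $\omega_e$ are
independent with density $w_t$.

\begin{thm}
\label{thm:villain}
On the Nishimori line, for every finite graph, all vertices $u,v$, and all $t>0$,
\[
\E\langle\cos(\theta_u-\theta_v)\rangle_{t,\omega}
\geq\langle\cos(\theta_u-\theta_v)\rangle_{4t,0}.
\]
\end{thm}

The proof is in Appendix~\ref{sec:pf_villain}. Garban and Spencer \cite{gs} proved
long-range order for continuous spins on the Nishimori line in dimension at least
three. Theorem~\ref{thm:villain} also has content in the plane: the low-temperature
power-law lower bound of Fr\"ohlich and Spencer \cite{fs81} for the pure Villain
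model passes to the disordered one.

\appendix
\section{Proof of Lemma~\ref{lem:depol}}
\label{sec:pf_depol}
\begin{proof}
The diamond norm is submultiplicative, so by the Neumann series $\mathcal N$ has a
linear inverse with $\|\mathcal N^{-1}-\id\|_\diamond\leq\delta/(1-\delta)$. This
inverse preserves traces and Hermiticity. Hence so does
$\mathcal M=\mathcal D_\lambda\circ\mathcal N^{-1}$, and only complete positivity
needs checking.

Let $\Omega$ be a maximally entangled state of two qubits, and set
$\Delta=((\mathcal N^{-1}-\id)\otimes\id)(\Omega)$. This matrix is Hermitian and
traceless, with trace norm at most $\delta/(1-\delta)$. So its eigenvalues are at
least $-\delta/(2-2\delta)$, and
\[
(\mathcal M\otimes\id)(\Omega)=(1-\lambda)(\Omega+\Delta)+\frac\lambda4I
\succeq\left(\frac\lambda4-\frac{(1-\lambda)\delta}{2(1-\delta)}\right)I=0.
\]
By Choi's criterion, $\mathcal M$ is a channel.
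\end{proof}

\section{Proof of Theorem~\ref{thm:villain}}
\label{sec:pf_villain}
The role of \eqref{eq:adm} is played by the classical product formula for theta
functions (cf.\ \cite{rsd}).

\begin{lem}
\label{lem:theta}
For all real $y$ and $c$,
\[
w_{2t}(y)\,w_{2t}(y-c)=\sum_{k\in\Z}\gamma_{4t}(c+2\pi k)\,w_t(y-c/2-\pi k).
\]
\end{lem}
\begin{proof}
Completing the square gives
$\gamma_{2t}(y)\gamma_{2t}(y-c)=\gamma_{4t}(c)\gamma_t(y-c/2)$. Replace $y$ by
$y+2\pi j$ and $c$ by $c+2\pi k$, and sum over $j$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:villain}]
Let $\Theta$ be uniform and independent of $\omega$, and observe
$Y_e=\nabla_e\Theta+\omega_e$. The posterior of $\Theta$ is the Villain model with
phases $Y$. Put
\[
\phi_\theta(y)=\prod_ew_{2t}(y_e-\nabla_e\theta),\qquad
\Phi=\int\phi_\theta\,d\theta,\qquad
z(\xi)=\prod_ew_{4t}(\nabla_e\xi),
\]
and $Z=\int z(\xi)\,d\xi$. Integrating Lemma~\ref{lem:theta} over the circle gives
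$\int\phi_\theta\phi_{\theta+\xi}\,dy=z(\xi)$.

To scramble, draw $\xi$ with density $z/Z$. Independently for each edge, choose a
real lift $c_e$ of $\nabla_e\xi$ with probability
$\gamma_{4t}(c_e)/w_{4t}(\nabla_e\xi)$, and set $Y'_e=Y_e+c_e/2$. By
Lemma~\ref{lem:theta}, the density of $Y'$ given $\Theta=\theta$ and $\xi$ is
$\phi_\theta\phi_{\theta+\xi}/z(\xi)$. Given $\Theta=\theta$ alone, it is therefore
$\phi_\theta\Phi/Z$.

Draw $\hat\Theta$ with density $\theta\mapsto\phi_\theta(Y')/\Phi(Y')$. By Bayes'
rule, $\Theta$ and $\hat\Theta$ are conditionally independent and identically
distributed given $Y'$. The factor $\Phi$ cancels as in Theorem~\ref{thm:general}, so
$\hat\Theta-\Theta$ has density $z/Z$. With
$\chi(\theta)=e^{i(\theta_u-\theta_v)}$, it follows that
\[
\langle\chi\rangle_{4t,0}=\E\big|\E(\chi(\Theta)|Y')\big|^2
\leq\E\big|\E(\chi(\Theta)|Y)\big|^2
=\E\big[\overline{\chi(\Theta)}\langle\chi\rangle_{t,Y}\big]
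=\E\langle\chi\rangle_{t,\omega},
\]
where the last step substitutes $\theta\mapsto\theta+\Theta$. All these quantities are
real, so $\chi$ may be replaced by its real part at both ends.
\end{proof}

\end{document}
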